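\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Estimation of Normalizing Constants}
\centerline{\large\bf When the Noise Distribution Cannot Be Learned}

\begin{quotation}
\noindent{\it Abstract:}
Noise contrastive estimation (NCE) and bridge sampling compute the normalizing constant of an unnormalized model by comparing data with noise. Their asymptotic theory takes the noise distribution as given, whereas in applications it is usually a Gaussian fitted to the data. We determine the cost of not knowing this Gaussian. The target is a $d$-dimensional distribution within bounded R\'enyi divergence of an unknown Gaussian, accessible through independent draws and values of its energy. No smoothness or convexity is assumed.

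We first show that every way of learning a noise density from $m$ draws and $d^2/5$ energy values leaves, for some target, an overlap exponentially small in $d^2/(m+d)$. We then show that the normalizing constant can nevertheless be estimated at a cost linear in $d$. The estimator fits the Gaussian to all the data, removes an explicit bias, and measures the non-Gaussian remainder with noise made by orthogonally recombining the data. For each small $\varepsilon$ and all large $d$, order $d/\varepsilon$ draws and energy values are necessary and sufficient for relative error $\varepsilon$.
\end{quotation}

\section{Introduction}

This article concerns the normalizing constant of a density
\[
p(x)=\exp(-h(x))/Z,\qquad Z=\int_{\mathbb R^d}\exp(-h(x))\,\mathrm dx .
\]
We have independent draws from $p$, and we can evaluate the energy $h$ at points of our choice. The computation of a marginal likelihood from posterior draws and that of a free energy from simulated configurations both have this form.

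The standard method contrasts the draws with a sample from a normalized auxiliary density. It is known as the acceptance ratio method (Bennett, 1976), as bridge sampling (Meng and Wong, 1996) and, when $h$ has further unknown parameters, as NCE (Gutmann and Hyv\"arinen, 2012). Uehara, Matsuda and Komaki (2018) identified the objective function with the least asymptotic variance. They also showed that refitting the auxiliary density to the noise sample cancels the part of the Monte Carlo error that lies in the span of its scores.

Their analysis assumes that the auxiliary density is chosen without looking at the data, and they note that practice may differ. The usual choice is the Gaussian with the sample mean and covariance. Using the same draws twice produces a bias, and the usual remedy is sample splitting (Overstall and Forster, 2010; Wong, Forster and Smith, 2020). However, a Gaussian has about $d^2/2$ parameters. Even if an excellent Gaussian auxiliary density exists, one might therefore expect to pay about $d^2$ to make use of it.

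We show that the price is of order $d$. First, we prove that the expectation above is right, up to a logarithm, for learning an auxiliary density. Second, we find the bias of the fitted Gaussian for all sample sizes above a constant multiple of $d$. It consists of an explicit term and one unknown number, the divergence of $p$ from the best Gaussian. Third, we estimate this number at a cost independent of $d$, although the best Gaussian remains unknown. Finally, we prove a matching lower bound for all adaptive procedures. The third step takes the cancellation of Uehara et al.\ to its limit: each block of noise has exactly the same sufficient statistics as a block of data, so the quadratic part of $h$ drops out identically.

Three other lines of work are close to ours. First, Gaussian approximations based on the sample covariance include the quasi-harmonic method (Karplus and Kushick, 1981) and the Laplace--Metropolis estimator (Lewis and Raftery, 1997). Cai, Liang and Zhou (2015) give optimal bias-corrected estimators of the entropy of an exact Gaussian. These methods do not remove the error due to non-Gaussianity. Second, the effect of poor overlap for a given noise density is studied by Lee et al.\ (2023) and Micaletto (2026). Annealing can overcome poor overlap, with guarantees under log-concavity and access to gradients (Ge, Lee and Lu, 2020). Third, it is known in other settings that a functional can be estimated (Kong and Valiant, 2018), or new draws produced (Axelrod et al., 2020), with too few data to learn the distribution. Our recombination is a block version of the collisions of Kac (1956), and noise generated from the data appears in conditional NCE (Ceylan and Gutmann, 2018). We know of no earlier guarantee with cost linear in $d$ for the non-Gaussian targets treated here.

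Section 2 reviews NCE and gives the limit on learning the auxiliary density. Section 3 presents the estimators. Section 4 determines the optimal sample size. Section 5 treats robustness to the tails, and Section 6 summarizes the results and their limitations. The proofs are in the appendix.

\section{Preliminary: Noise contrastive estimation}

\subsection{Asymptotic variance and overlap}

Fix an auxiliary density $n$, and take $m_1$ draws from $p$ and $m_2$ draws from $n$. When $\log Z$ is the only unknown, the least asymptotic variance over the NCE objectives is
\begin{equation}\label{eq:var}
\frac1\Omega-\frac1{m_1}-\frac1{m_2},\qquad
\Omega=\int\frac{m_1m_2\,p\,n}{m_1p+m_2n}\le\frac{\sqrt{m_1m_2}}2\int\sqrt{p\,n}
\end{equation}
(Bennett, 1976; Uehara et al., 2018, Theorem 3). Thus the affinity $\int\sqrt{pn}$ limits every choice of objective function.

\subsection{Learning the auxiliary distribution}

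A \emph{procedure} observes $m$ independent draws from $p$ and evaluates $h$ at finitely many points. It may choose the points adaptively and at random, and its computation is unrestricted.

\begin{theorem}[No good auxiliary density can be learned]\label{thm:overlap}
There are universal constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, and let a procedure with $m$ draws and at most $d^2/5$ evaluations return a probability density $n$ of any form. Then there is a centered Gaussian target for which
\[
\E\int\sqrt{p\,n}\le C\exp\Big(-\frac{c\,d^2}{m+d}\Big).
\]
\end{theorem}

Suppose that $m=o(d^2/\log d)$ and that NCE is then run on fresh samples with $m_1,m_2$ polynomial in $d$. By Theorem \ref{thm:overlap}, the variance \eqref{eq:var} exceeds any fixed power of $d$ with probability tending to one. This applies to sample splitting, to shrinkage estimators of the covariance, to regression on the energies and to normalizing flows.

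\section{Noise contrastive estimation with recombined data}

\subsection{Setting}

We consider targets for which a good Gaussian auxiliary distribution exists. Let $P$ denote the law with density $p$.

\begin{definition}[Class of targets]
For $K\ge2$, the class $\mathcal P_d(K)$ consists of the measurable $h:\mathbb R^d\to\mathbb R$ with $Z<\infty$ for which some nondegenerate Gaussian law $\Gamma$ satisfies
\[
P(A)\le K\,\Gamma(A)^{1/K},\qquad \Gamma(A)\le K\,P(A)^{1/K}\qquad\text{for all Borel sets }A.
\]
\end{definition}

Up to the values of the constants, this says that the R\'enyi divergences of some order above one are bounded in both directions. It holds, for instance, if both chi-square divergences are at most $K^2-1$. The mean and covariance of $\Gamma$ are unknown and unrestricted.

The class contains bounded perturbations of a Gaussian energy, and perturbations that are Lipschitz in its Mahalanobis norm. It also contains the independent component models $h(x)=\sum_{j\le d}\{(w_j^\top x)^2/2+d^{-1/2}\psi(w_j^\top x)\}$ with bounded $\psi$ and any basis $(w_j)$. Far from the bulk, $h$ may differ from the Gaussian energy by a constant factor, so $\Gamma$ cannot be read off from the tails.

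Throughout this section, $c$ and $C$ are positive constants that depend only on $K$. Let $n^*$ be the Gaussian density with the mean and covariance of $p$, and put
\[
u=\log(p/n^*),\qquad J=\E_p[u].
\]
The number $J$ is the negentropy of $p$. A \emph{quadratic} is a polynomial of degree at most two.

\subsection{Bias of the fitted Gaussian}

Let $\hat n$ be the maximum likelihood Gaussian for the draws $x_1,\dots,x_m$, with covariance $\hat\Sigma$. The average log ratio on the same draws is
\[
A_m=\frac1m\sum_{i=1}^m\log\frac{\exp(-h(x_i))}{\hat n(x_i)}
=\frac12\log\det(2\pi e\hat\Sigma)-\frac1m\sum_{i=1}^mh(x_i).
\]
Define $B_{m,d}=-\frac12\sum_{j=1}^d\log(1-j/m)$, which is about $d^2/(4m)$.

\begin{theorem}[Bias from using the data twice]\label{thm:bias}
If $h\in\mathcal P_d(K)$ and $m\ge Cd$, then with probability at least $0.98$,
\[
\big|A_m-(\log Z+J-B_{m,d})\big|\le C\Big(\frac dm+\frac1{\sqrt m}\Big).
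\]
\end{theorem}

When $d\ll m\ll d^2$, the overfitting bias diverges. It is nevertheless the same for all targets, up to an additive error that vanishes. Only $J$ remains to be estimated.

\subsection{Recombination and consistency}

For $b=4^\ell$ with $\ell\ge1$, let $O=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes\ell}$. This $b\times b$ matrix is symmetric and orthogonal, its entries are $\pm b^{-1/2}$, and its rows sum to one. Given a block $\mathbf x=(x_1,\dots,x_b)$ of points of $\mathbb R^d$, define the noise points $(O\mathbf x)_i=\sum_jO_{ij}x_j$ and the contrast
\[
\Delta(\mathbf x)=\sum_{i=1}^bh(x_i)-\sum_{i=1}^bh((O\mathbf x)_i).
\]
Both $\sum x_i$ and $\sum x_ix_i^\top$ are preserved by $O$. Hence $\Delta$ does not change when a quadratic is added to $h$.

Take $N$ disjoint blocks $\mathbf z_1,\dots,\mathbf z_N$ of $b-1$ draws each from $x_{N+1},\dots,x_m$, and set
\begin{equation}\label{eq:uhat}
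\hat R(y)=\frac1N\sum_{l=1}^N\exp\Delta(y,\mathbf z_l),\qquad
\hat u(y)=-\log\max\{\hat R(y),1/b\}.
\end{equation}
The mean of $\hat R(y)$ is $p_b(y)/p(y)$, where $p_b$ is the density of the first noise point. By a central limit theorem, $p_b$ is close to $n^*$, so $\hat u$ estimates $u$. Our estimator is
\begin{equation}\label{eq:est}
\log\hat Z=A_m+B_{m,d}-\frac1N\sum_{i=1}^N\hat u(x_i).
\end{equation}

\begin{theorem}[Consistency at linear cost]\label{thm:main}
Let $h\in\mathcal P_d(K)$, $N\ge C^b$ and $m\ge\max(Cd,bN^2)$. The estimator \eqref{eq:est} uses at most $2m$ evaluations, and with probability at least $0.9$,
\[
|\log\hat Z-\log Z|\le C\big(d/m+b^{-c}\big).
\]
In particular, error $\varepsilon\le1/2$ is attained with $m\ge Cd/\varepsilon+\exp(\varepsilon^{-C})$.
\end{theorem}

Two points should be noted. First, there is no conflict with Theorem \ref{thm:overlap}. The procedure never learns $n^*$. It only evaluates the ratio $n^*/p$, with new energy evaluations at each point. Second, the term $\exp(\varepsilon^{-C})$ is independent of $d$ but large. The next result shows that it can be avoided.

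\subsection{Extension with polynomial dependence on the accuracy}

With a constant block size, $h+\hat u$ is already roughly quadratic. A second recombination extracts its quadratic part to high accuracy. Rejection then thins the data to an almost Gaussian sample, for which $J$ is negligible. The construction is given in the proof.

\begin{theorem}[Polynomial cost]\label{thm:poly}
For every $d$, $K$ and $\varepsilon\le1/2$, there is a procedure with at most $d\,\varepsilon^{-C}$ draws and evaluations that estimates $\log Z$ within $\varepsilon$, with probability at least $0.9$, for every $h\in\mathcal P_d(K)$.
\end{theorem}

\section{Optimal sample size}

We now ask whether any method, annealing included, can improve the term $d/m$. It cannot, even if the number of evaluations is a constant fraction of the number of parameters.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,d_0>0$ with the following property. If $d\ge d_0$, then for every procedure with $m$ draws and at most $d^2/5$ evaluations there is a centered Gaussian target for which, with probability at least $1/2$,
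\[
|\log\hat Z-\log Z|>\frac{c\,d}{m+d}.
\]
\end{theorem}

Let $m^*(d,\varepsilon)$ be the least $m$ such that some procedure with $m$ draws and $2m$ evaluations has error at most $\varepsilon$, with probability at least $0.9$, throughout $\mathcal P_d(K)$.

\begin{corollary}[Optimal sample size]\label{cor:opt}
For all sufficiently small $\varepsilon$ and all $d\ge d_1(\varepsilon,K)$,
\[
c\,d/\varepsilon\le m^*(d,\varepsilon)\le C\,d/\varepsilon ,
\]
where $c$ is universal and $C$ depends only on $K$. As $d\to\infty$, uniformly consistent estimation with $m$ draws and $2m$ evaluations is possible if and only if $m/d\to\infty$.
\end{corollary}

The cost of an unknown Gaussian auxiliary distribution is therefore of the order of the square root of its number of parameters.

\section{Robustness}

A posterior may be close to Gaussian in its bulk and have much heavier tails. Since \eqref{eq:est} evaluates the energy only at typical points, such tails do no harm.

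\begin{corollary}[Arbitrary tails]\label{cor:tails}
In the setting of Theorem \ref{thm:main}, let $h'$ agree with $h$ outside a set that has probability at most $m^{-C}$ under both corresponding laws. Then the error bound holds for the target $h'$ with probability at least $0.8$.
\end{corollary}

\section{Summary}

Learning a usable noise distribution costs at least order $d^2/\log d$ draws and evaluations, while the normalizing constant costs order $d$. We have assumed independent draws and access to energy values only. The lower bounds do not hold when gradients are available, because $d$ gradients determine a centered Gaussian. The constants are not optimized, and we have not run numerical experiments. The best dependence on $\varepsilon$ for fixed $d$, and the joint estimation of further parameters in $h$, remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
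\item Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}.
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
\item Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.} 22.
\item Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47.
\item Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. \emph{COLT}.
\item Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.} 137.
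\item Ceylan, C. and Gutmann, M. U. (2018). Conditional noise-contrastive estimation of unnormalised models. \emph{ICML}.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I.
\item Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. \emph{STOC}.
\item Gutmann, M. U. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \emph{J. Mach. Learn. Res.} 13.
\item Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.
\item Kac, M. (1956). Foundations of kinetic theory. \emph{Proc. Third Berkeley Symp.} III.
\item Karplus, M. and Kushick, J. N. (1981). Method for estimating the configurational entropy of macromolecules. \emph{Macromolecules} 14.
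\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\item Lee, H., Pabbaraju, C., Sevekari, A. and Risteski, A. (2023). Pitfalls of Gaussians as a noise distribution in NCE. \emph{ICLR}.
\item Lewis, S. M. and Raftery, A. E. (1997). Estimating Bayes factors via posterior simulation with the Laplace--Metropolis estimator. \emph{J. Amer. Statist. Assoc.} 92.
\item Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity. \emph{Statist. Sinica} 6.
\item Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
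\item Overstall, A. M. and Forster, J. J. (2010). Default Bayesian model determination methods for generalised linear mixed models. \emph{Comput. Statist. Data Anal.} 54.
\item Uehara, M., Matsuda, T. and Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.
\item Wong, J. S. T., Forster, J. J. and Smith, P. W. F. (2020). Properties of the bridge sampler with a focus on splitting the MCMC sample. \emph{Stat. Comput.} 30.
\end{list}}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Auxiliary results}

The constants $c,C$ may change from line to line. They are universal in S1.1 and in the proofs of Theorems \ref{thm:overlap} and \ref{thm:lower}. Elsewhere they depend only on $K$, unless stated otherwise. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. From now on, $\Gamma$ is the standard Gaussian law and $\gamma$ is its density.

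\subsection{A prior for the lower bounds}

Wishart priors were used for query lower bounds by Braverman et al.\ (2020). Let $h(x)=x^\top\Lambda x/2$ with $\Lambda\sim\mathrm{Wishart}_d(10d,I)$. It suffices to bound the performance of a procedure averaged over this prior, and we may fix its internal randomness.

Put $M=m+10d$, $G=I+\sum x_ix_i^\top$ and $W=G^{1/2}\Lambda G^{1/2}/M$. By conjugacy, $MW\sim\mathrm{Wishart}_d(M,I)$ given the draws. The density of $W$ on the positive definite cone is proportional to $e^{-V}$, where
\[
V(W)=\tfrac M2\tr W-a\log\det W,\qquad a=\tfrac12(M-d-1),
\]
and
\begin{equation}\label{eq:hess}
\nabla^2V(W)[\xi,\xi]=a\tr\{(W^{-1}\xi)^2\}\le\tfrac M2\|W^{-1}\|^2\|\xi\|_F^2 .
\end{equation}

Each evaluation reveals a linear functional of $W$. We also reveal $\tr W$, and write $\mathcal T$ for all that has been observed. Orthonormalize each new functional against the earlier ones and apply Fubini's theorem once per evaluation. This shows that, given $\mathcal T$, the law $\pi$ of $W$ has density proportional to $e^{-V}$ on an affine subspace. Its direction $U$ has dimension $k$, where
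\[
d^2\ge k\ge d(d+1)/2-d^2/5-1\ge d^2/4 .
\]

Let $\mathcal B=\{W:I/4\preceq W\preceq4I\}$. Since $M\ge10d$, the unconditional law satisfies
\begin{equation}\label{eq:wish}
\Pr(W\notin\mathcal B)\le2e^{-cM},\qquad \E\|W^{-1}\|^4\le C,\qquad \E\|W-I\|_F^4\le Cd^4/M^2 .
\end{equation}
The first two are standard bounds on the singular values of a Gaussian matrix (Davidson and Szarek, 2001; Halko, Martinsson and Tropp, 2011). The third holds because each entry of $W-I$ has $L^4$ norm at most $CM^{-1/2}$.

\subsection{Comparison of measures}

For probability measures, write $P\lhd Q$ if $P(A)\le CQ(A)^c$ for all $A$. This relation is transitive, and it transfers tail bounds $Ce^{-ct}$ from $Q$ to $P$. Up to the constants, it is equivalent to each of
\begin{equation}\label{eq:equiv}
P\Big(\log\frac{\mathrm dP}{\mathrm dQ}>t\Big)\le Ce^{-ct}\quad(t\ge0),\qquad\quad
\E_Q\Big[\Big(\frac{\mathrm dP}{\mathrm dQ}\Big)^{1+c}\Big]\le C,
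\end{equation}
with $P\ll Q$. Indeed, the event on the left has $Q$-probability at most $e^{-t}$, so $P\lhd Q$ gives the first bound. Integration gives the second, and H\"older's inequality gives back $P\lhd Q$. H\"older's inequality also yields
\begin{equation}\label{eq:tensor}
P^{\otimes b}(A)\le C^b\,Q^{\otimes b}(A)^c .
\end{equation}
Under any Gaussian law $Q$, a quadratic with $L^2$ norm one has tails at most $Ce^{-ct}$, with universal constants. Hence $P\lhd Q$ implies
\begin{equation}\label{eq:quad}
\|q\|_{L^8(P)}\le C\|q\|_{L^2(Q)}\qquad\text{for all quadratics }q .
\end{equation}

\begin{lemma}\label{lem:comp}
\emph{(i)} If $|\mu|\le C$, $\|\Sigma-I\|_F\le C$ and $\Sigma\succeq cI$, then $\Gamma\lhd\mathcal N(\mu,\Sigma)\lhd\Gamma$.

\emph{(ii)} If $h\in\mathcal P_d(K)$ and $\Gamma^*$ has density $n^*$, then $P\lhd\Gamma^*\lhd P$. Moreover, $|u|$ has tails at most $Ce^{-ct}$ under both laws.
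\end{lemma}

\begin{proof}
(i) The log ratio of the two densities is a quadratic. The eigenvalues of $\Sigma$ lie in $[c,C]$, so its absolute mean and its variance under either law are at most $C(|\mu|^2+\|\Sigma-I\|_F^2)$. It therefore has exponential tails under both laws, and \eqref{eq:equiv} applies.

(ii) Choose coordinates in which the Gaussian of Definition 1 is standard. Let $\mu$ and $\Sigma$ be the mean and covariance of $P$. Applying \eqref{eq:quad} to $v^\top x$ and to $x^\top Ax-\tr A$ gives $|\mu|\le C$ and $\|\Sigma-I\|_F\le C$. For a unit vector $v$, we have $P(|v^\top(x-\mu)|\le s)\le Ks^{1/K}$, so $\Sigma\succeq cI$. Now use (i) and transitivity. The upper tail of $u$ under $P$ and its lower tail under $\Gamma^*$ are bounded by \eqref{eq:equiv}, and each bound transfers to the other law.
\end{proof}

The errors of our estimators are invariant under affine changes of coordinates. In the proofs of the upper bounds we therefore assume that $n^*=\gamma$.

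\subsection{The in-sample likelihood ratio}

\begin{lemma}\label{lem:logdet}
Let $x_1,\dots,x_m$ be independent draws from a law with mean zero and covariance $I$, under which $\|q\|_{L^4}\le K_1\|q\|_{L^2(\Gamma)}$ for all quadratics $q$. Put
\[
D_m=\frac1m\sum_{i=1}^m\log\frac{\hat n(x_i)}{\gamma(x_i)}
=\frac12\Big(\frac1m\sum_{i=1}^m|x_i|^2-d-\log\det\hat\Sigma\Big).
\]
If $m\ge Cd$, then $|D_m-B_{m,d}|\le Cd/m$ with probability at least $0.99$. Here $C$ depends only on $K_1$.
\end{lemma}

\begin{proof}
Let $S=m^{-1}\sum x_ix_i^\top$ and $F=\tr S-\log\det(S+I/m)$. Fix $i$ and put
\[
R=(S-x_ix_i^\top/m+I/m)^{-1},\qquad\tau=\tr R/m,\qquad H=I-R/(1+\tau).
\]
These do not depend on $x_i$. Use the matrix determinant lemma and expand $\log(1+x_i^\top Rx_i/m)$ around $\log(1+\tau)$. This gives
\begin{equation}\label{eq:expand}
F=F_i+\frac{x_i^\top Hx_i-\tr H}m+\eta_i,\qquad
0\le\eta_i\le\frac{(x_i^\top Rx_i-\tr R)^2}{2m^2},
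\end{equation}
where $F_i$ does not depend on $x_i$.

We bound $R$ by the small-ball argument of Koltchinskii and Mendelson (2015). By the Paley--Zygmund inequality, each set $\{|v^\top x|\ge1/2\}$ with $|v|=1$ has probability at least $c$. These sets have VC dimension $O(d)$. For $m\ge Cd$, each of them therefore contains at least $cm$ of the points $x_j$, $j\ne i$, simultaneously, except with probability $Ce^{-cm}$. Thus $\|R\|\le C$ and $S\succeq cI$ outside an event of that probability, while $\|R\|\le m$ always. The same holds if some of the draws are replaced by standard Gaussian vectors, because at least $(m-1)/2$ of the points $x_j$ still have a common law. Consequently
\[
\E\eta_i\le Cd/m^2,\qquad \E\eta_i^2\le Cd^2/m^4 .
\]

\emph{Mean.} Replace the draws by standard Gaussian vectors one at a time. The middle term of \eqref{eq:expand} has conditional mean zero under both laws, so $\E F$ changes by at most $Cd/m$ in total. For Gaussian draws, $\det(mS)$ is a product of independent $\chi^2_{m-j}$ variables, $0\le j<d$, and $\E\log(\chi^2_l/l)=O(1/l)$. Also,
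\begin{equation}\label{eq:ridge}
0\le\log\det(S+I/m)-\log\det S\le\tr(S^{-1})/m,
\end{equation}
and the right side has Gaussian mean $d/(m-d-1)$. Hence $\E F=d+2B_{m,d}+O(d/m)$.

\emph{Variance.} We have $\E R^{-1}=I$ and $\E\|R^{-1}-I\|_F^2\le\E|x_1|^4/m\le Cd^2/m$. On the event $\|R\|\le C$,
\[
\|H\|_F\le\|I-R\|_F+\tau\|R\|_F\le C\|R^{-1}-I\|_F+Cd^{3/2}/m .
\]
Off this event, $\|H\|_F^2\le d(1+m)^2$. Thus $\E\|H\|_F^2\le Cd^2/m$. By \eqref{eq:expand} and the Efron--Stein inequality,
\[
\operatorname{var}F\le Cm\,(d^2/m^3+d^2/m^4)\le Cd^2/m^2 .
\]

Finally, $\log\det\hat\Sigma=\log\det S+\log(1-\bar x^\top S^{-1}\bar x)$ and $\E|\bar x|^2=d/m$. Together with \eqref{eq:ridge} and $S\succeq cI$, this gives $|2D_m-(F-d)|\le Cd/m$ with probability at least $0.995$. Chebyshev's inequality for $F$ completes the proof.
\end{proof}

\subsection{A dimension-free central limit theorem}

Let $T_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,z)$ with $z\sim\Gamma$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$. It satisfies $\|T_\rho f\|_{L^2(\Gamma)}\le\|f\|_{L^{1+\rho^2}(\Gamma)}$ (Nelson, 1973). The next proof combines this inequality with Lindeberg's replacement method and with the classical splitting of a density into a smooth part and a remainder (see Bally and Caramellino, 2016).

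\begin{lemma}\label{lem:clt}
Let $h\in\mathcal P_d(K)$ with $n^*=\gamma$. The density $p_b$ of $(O\mathbf x)_1$, for $\mathbf x\sim P^{\otimes b}$, satisfies $\|p_b-\gamma\|_1\le Cb^{-c}$.
\end{lemma}

\begin{proof}
Let $f=p/\gamma$. By Lemma \ref{lem:comp}, \eqref{eq:equiv} and Nelson's inequality, $\|T_{\rho_0}f\|_{L^2(\Gamma)}\le C$ for some $\rho_0=\rho_0(K)>0$. Since the first two moments of $p$ and $\gamma$ agree, $T_{\rho_0}f-1$ has no Hermite component of degree below three. Hence $\|T_\rho f-1\|_{L^1(\Gamma)}\le C\rho^3$ for $\rho\le\rho_0$. For $\rho>\rho_0$, this bound is trivial.

The function $\gamma T_\rho f$ is the density of $\rho x+\sqrt{1-\rho^2}\,z$ for independent $x\sim P$ and $z\sim\Gamma$. Taking $\rho=(j+1)^{-1/2}$, we obtain the following fact.
\begin{quote}
$(*)$ If a sum of independent vectors has $j$ standard Gaussian summands, then replacing another summand $\pm x$, $x\sim P$, by a standard Gaussian vector changes the law of the sum by at most $C(j+1)^{-3/2}$ in total variation.
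\end{quote}

Initially, $\sqrt b\,(O\mathbf x)_1=\sum\pm x_i$ has no Gaussian summands. To create some, let $0<s\le1$ and let $\tilde p$ be the density proportional to $\max(p,s\gamma)$. By Lemma \ref{lem:comp}, for some $c_1=c_1(K)>0$,
\[
\int(s\gamma-p)_+\le s\,\Gamma(u<\log s)\le Cs^{1+c_1}.
\]
Thus $\|\tilde p-p\|_1\le Cs^{1+c_1}$. Also $\tilde p\ge s\gamma/2$, so $\tilde p$ is a mixture in which $\gamma$ has weight $s/2$.

Change the law of the first $b/2$ draws to $\tilde p$, at cost $Cbs^{1+c_1}$. Given the mixture labels, $j_0$ of them are standard Gaussian, where $j_0\sim\mathrm{Binomial}(b/2,s/2)$. Replace the last $b/2$ draws by Gaussian vectors one at a time. By $(*)$, the expected cost is at most
\[
C\,\E\sum_{j\ge j_0}(j+1)^{-3/2}\le C\,\E(j_0+1)^{-1/2}\le C(bs)^{-1/2}.
\]
Change the first half back to $p$, and then replace it by Gaussian vectors as well. By $(*)$, this last replacement costs $Cb^{-1/2}$. The total is at most $C\{bs^{1+c_1}+(bs)^{-1/2}\}$. Take $s=b^{-1/(1+c_1/2)}$.
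\end{proof}

\subsection{Evaluation of the ratio to the best Gaussian}

\begin{lemma}\label{lem:ratio}
Let $h\in\mathcal P_d(K)$ with $n^*=\gamma$, and let $N\ge C^b$. If $y$ is independent of the blocks in \eqref{eq:uhat} and has law $P$ or $\Gamma$, then $\E\{\hat u(y)-u(y)\}^2\le Cb^{-c}$.
\end{lemma}

\begin{proof}
Let $Q$ be the law of $O\mathbf x$ for $\mathbf x\sim P^{\otimes b}$. Since $O$ is an orthogonal involution, $\mathrm dQ/\mathrm dP^{\otimes b}=e^\Delta$. Conditioning on the first point gives $\E[\hat R(y)\mid y]=p_b(y)/p(y)$.

The law $\Gamma^{\otimes b}$ is invariant under $O$. Applying \eqref{eq:tensor} in both directions gives
\begin{equation}\label{eq:Q}
Q(A)\le C^b\,\Gamma^{\otimes b}(A)^c\le C^b\,P^{\otimes b}(A)^c .
\end{equation}
By Markov's inequality, $P^{\otimes b}(e^\Delta>\sqrt N)\le N^{-1/2}$. Hence $Q(e^\Delta>\sqrt N)\le C^bN^{-c}$.

Let $y\sim P$, and split each term of $\hat R$ according to whether it exceeds $\sqrt N$. The lower part has second moment at most $\sqrt N$, and the upper part has mean at most $C^bN^{-c}$. The terms are independent given $y$, so
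\[
\E\,|\hat R(y)-p_b(y)/p(y)|\le N^{-1/4}+2C^bN^{-c}.
\]
This is at most $1/b$ if the constant in the hypothesis on $N$ is large enough. Also $\E|p_b(y)/p(y)-e^{-u(y)}|=\|p_b-\gamma\|_1$. By Lemma \ref{lem:clt}, $\E|\hat R-e^{-u}|\le Cb^{-4\kappa}$ for some $\kappa=\kappa(K)\in(0,1/4]$.

Consider the event on which $e^{-u}\ge2b^{-\kappa}$ and $|\hat R-e^{-u}|\le b^{-2\kappa}$. On it, $\hat R\ge b^{-\kappa}\ge1/b$ and $|\hat u-u|\le b^{-\kappa}$. Its complement has probability at most $Cb^{-c}$, by Lemma \ref{lem:comp} and Markov's inequality. Furthermore, $\hat u\le\log b$, and $\Pr(\hat u<-t)\le e^{-t}$ because $\E\hat R=1$.

By \eqref{eq:equiv}, the relation $\Gamma\lhd P$ persists when the independent blocks are adjoined to both measures. These probability bounds therefore hold, with other constants, for $y\sim\Gamma$ too. In both cases, $\E(\hat u-u)^4\le C\log^4b$. The Cauchy--Schwarz inequality on the complementary event proves the claim.
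\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:overlap}}

Use the prior of S1.1. Given $\mathcal T$, let $W$ and $W'$ be independent with law $\pi$, and let $p$ and $p'$ be the corresponding targets. Since $n$ is determined by $\mathcal T$, the Cauchy--Schwarz inequality gives
\[
\E\int\sqrt{pn}=\E\int\sqrt n\;\E[\sqrt p\mid\mathcal T]\le\Big(\E\int\sqrt{pp'}\Big)^{1/2}.
\]
If $\lambda_j$ are the eigenvalues of $W^{-1}W'$, then $\int\sqrt{pp'}=\prod_j\{2\sqrt{\lambda_j}/(1+\lambda_j)\}^{1/2}$. For $W,W'\in\mathcal B$, this is at most $\exp(-c\|W-W'\|_F^2)$.

We show that $W$ and $W'$ are unlikely to be close. Let $\Xi$ be $\sigma=c_0M^{-1/2}$ times a standard Gaussian element of $U$. It is a conditional expectation of the corresponding Gaussian element of the space of all symmetric matrices, so $\E\|\Xi\|\le C\sigma\sqrt d$. For a small constant $c_0$, the symmetric event
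\[
\{\|\Xi\|\le1/8,\ \|\Xi\|_F^2\le d^2/M\}
\]
therefore has probability at least $1/2$. On this event, \eqref{eq:hess} gives $V(w+\Xi)+V(w-\Xi)-2V(w)\le32d^2$ for $w\in\mathcal B$. By the inequality of arithmetic and geometric means,
\[
e^{-V(w)}\le2e^{16d^2}\,\E_\Xi\,e^{-V(w+\Xi)}\qquad(w\in\mathcal B),
\]
where $e^{-V}=0$ outside the cone.

Let $A$ be a ball of radius $\eta d/\sqrt M$ in the affine subspace. Integrating over $A\cap\mathcal B$ and bounding the density of $\Xi$ by its maximum, we obtain
\[
\pi(A\cap\mathcal B)\le2e^{16d^2}\,\mathrm{vol}_k(A)\,(2\pi\sigma^2)^{-k/2}\le2e^{16d^2}(C\eta)^k .
\]
Since $k\ge d^2/4$, this is at most $e^{-d^2}$ for a small constant $\eta$. Center $A$ at $W'$ and use \eqref{eq:wish}. Then
\[
\E\int\sqrt{pp'}\le e^{-cd^2/M}+e^{-d^2}+4e^{-cM}\le Ce^{-cd^2/M}.
\]
This proves the theorem.

\subsection{Proof of Theorem \ref{thm:bias}}

Since $e^{-h}=Ze^u\gamma$, we have $A_m=\log Z+m^{-1}\sum u(x_i)-D_m$. By Lemma \ref{lem:comp}, $u$ has bounded variance, so its average is within $Cm^{-1/2}$ of $J$ with probability at least $0.99$. Lemma \ref{lem:logdet} applies by \eqref{eq:quad}, and gives the result.

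\subsection{Proof of Theorem \ref{thm:main}}

The data require $m$ evaluations, and the noise points require $bN^2\le m$. The draws $x_1,\dots,x_N$ are independent of the blocks. By Lemmas \ref{lem:comp} and \ref{lem:ratio},
\[
\E\Big|\frac1N\sum_{i=1}^N\hat u(x_i)-J\Big|\le Cb^{-c}+CN^{-1/2}.
\]
Combine Markov's inequality with Theorem \ref{thm:bias} by a union bound, noting that $m\ge N\ge b$. For the last assertion, take the least power of four $b$ with $Cb^{-c}\le\varepsilon/2$, and $N=\lceil C^b\rceil$.

\subsection{Proof of Theorem \ref{thm:poly}}

The procedure has three steps, each of which uses fresh draws. Let $r\in(0,1/3)$ be a small parameter, and let $\Pi$ be the orthogonal projection of $L^2(\Gamma)$ onto the quadratics.

\emph{Step 1: a roughly quadratic energy.} Form $\hat u$ with $b$ and $N$ depending only on $K$. By Lemma \ref{lem:ratio}, they can be chosen so that $v=\hat u-u$ satisfies $\|v\|_{L^2(\Gamma)}\le1/10$ with probability at least $0.99$. Condition on such blocks. The function
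\[
g=h+\hat u=-\log(Z\gamma)+v
\]
can be evaluated with $C$ energy values. Let $q_0=\Pi g=-\log(Z\gamma)+\Pi v$. The Hessian of $\Pi v$ has Frobenius norm at most $\sqrt2/10$. Hence $e^{-q_0}=Z'\gamma'$ for a Gaussian density $\gamma'$, with $Z'/Z=\E_\Gamma e^{-\Pi v}\in[c,C]$. By Lemma \ref{lem:comp}, any two of $P$, $\Gamma$ and the law $\Gamma'$ of $\gamma'$ are related by $\lhd$ in both directions.

\emph{Step 2: evaluation of $q_0$.} This step is a self-correction in the sense of Blum, Luby and Rubinfeld (1993). For $-1/3\le\rho\le1$, put
\[
a_\pm=\tfrac12\Big\{1-\rho\pm\sqrt{(1-\rho)(1+3\rho)}\Big\}.
\]
Then $a_++a_-=1-\rho$, $a_+^2+a_-^2=1-\rho^2$ and $a_+a_-=\rho^2-\rho$. Given $N_1=\lceil r^{-8}\rceil$ pairs $(z,z')$, let $G_\rho(x)$ be the average over the pairs of
\[
\tfrac12\{g(\rho x+a_+z+a_-z')+g(\rho x+a_-z+a_+z')\},
\]
and define
\[
\tilde g=G_0+\frac{G_r-G_{-r}}{2r}+\frac{G_r+G_{-r}-2G_0}{2r^2}.
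\]
If $g$ is a quadratic, the three identities show that $G_\rho(x)$ is a polynomial of degree at most two in $\rho$. In that case $\tilde g=G_1=g$ exactly, for all pairs. It therefore suffices to analyze the construction on $g-q_0=v-\Pi v$.

Suppose first that all $z,z'$ are independent standard Gaussian vectors. The mean of $G_\rho$ over the pairs is then $T_\rho g$. In the mean of $\tilde g$, the Hermite component of degree $j\ge3$ is multiplied by $r^{j-1}$ for odd $j$ and by $r^{j-2}$ for even $j$, hence by at most $r^2$. Adding the variance gives
\[
\E\|\tilde g-q_0\|_{L^2(\Gamma)}^2\le C(r^4+r^{-4}/N_1)\le Cr^4 .
\]

The actual procedure takes each $z$ and $z'$ to be $(O\mathbf x)_1$ for a fresh block of size $b_1$. By Lemma \ref{lem:clt}, some $b_1\le Cr^{-C}$ brings their joint law within $0.01$ of the Gaussian one in total variation. With probability at least $0.98$, the set $E=\{|\tilde g-q_0|>r\}$ therefore satisfies $\Gamma(E)\le Cr^2$. Condition on this event. Then $P(E)+\Gamma'(E)\le Cr^{c_2}$ for some $c_2=c_2(K)>0$.

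\emph{Step 3: thinning.} Let $L=r^{-c_2/4}$ and $h_1=\max(h-\log L,\tilde g)$, with normalizing constant $Z_1$ and density $p_1$. Accept each of $m'$ fresh draws with probability $e^{h-h_1}/L\le1$. Given their number $m''$, the accepted draws are independent with density $p_1$, and $m''\sim\mathrm{Binomial}(m',Z_1/(LZ))$. Compute $A_{m''}$ from the accepted draws and the energy $h_1$, and return
\begin{equation}\label{eq:est2}
A_{m''}+B_{m'',d}-\log(Lm''/m').
\end{equation}

We have $e^{-h_1}=\min(LZp,e^{-\tilde g})$. This is at most $LZp$ everywhere and at most $e^rZ'\gamma'$ outside $E$. It is at least $e^{-r}Z'\gamma'$ outside $E\cup\{Z'\gamma'>LZp\}$, a set of $\Gamma'$-probability at most $Cr^c$ by \eqref{eq:equiv}. Since $LP(E)^{1/2}\le Cr^{c_2/4}$, it follows that $Z_1/Z'=1+O(r^c)$ and
\[
p_1\le(1+Cr^c)\gamma'\ \text{ outside }E,\qquad p_1\le CLp\ \text{ everywhere},\qquad\|p_1-\gamma'\|_1\le Cr^c .
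\]
The Cauchy--Schwarz inequality on $E$ now gives, for every quadratic $q$,
\begin{align*}
\mathrm{KL}(p_1\|\gamma')&\le Cr^c+CL\,P(E)^{1/2}\,\|\log(CLp/\gamma')\|_{L^2(P)}\le Cr^c,\\
\E_{p_1}[q^4]&\le C\,\E_{\gamma'}[q^4]+CL\,P(E)^{1/2}\,\E_p[q^8]^{1/2}\le C\|q\|_{L^2(\Gamma)}^4 .
\end{align*}

By the second bound, the mean $\mu_1$ and covariance $\Sigma_1$ of $p_1$ satisfy $|\mu_1|\le C$ and $\|\Sigma_1-I\|_F\le C$. For small $r$, closeness to $\gamma'$ in total variation gives $\Sigma_1\succeq cI$. Let $n_1^*$ be the density of $\mathcal N(\mu_1,\Sigma_1)$. By Lemma \ref{lem:comp}(i) and \eqref{eq:quad}, $\|q\|_{L^2(\Gamma)}\le C\|q\|_{L^2(n_1^*)}$. Thus Lemma \ref{lem:logdet} applies to $p_1$ after standardization.

Moment matching minimizes the divergence over Gaussians, so $J_1=\mathrm{KL}(p_1\|n_1^*)\le Cr^c$. The negative part of $\log(p_1/n_1^*)$ has $p_1$-mean at most $\int(n_1^*-p_1)_+$. By Pinsker's inequality,
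\[
\E_{p_1}|\log(p_1/n_1^*)|\le J_1+\sqrt{2J_1}\le Cr^c .
\]
The acceptance probability is at least $c/L$. Apply the identity in the proof of Theorem \ref{thm:bias} to $p_1$, and Chebyshev's inequality to $m''$. For $m'\ge CLd$, the error of \eqref{eq:est2} is then at most
\[
C\big(r^c+Ld/m'+\sqrt{L/m'}\big)
\]
with probability at least $0.97$.

Take $r=\varepsilon^{C}$, and then $m'=\lceil CLd/\varepsilon^2\rceil$, with large constants. Each value of $h_1$ costs $CN_1$ energy values, so the total cost is at most $d\,\varepsilon^{-C}$. The three steps fail with total probability at most $0.06$.

\subsection{Proof of Theorem \ref{thm:lower}}

Use the prior of S1.1. Since $\tr W$ and $G$ are known, $\log Z=V(W)/(2a)$ plus a function of $\mathcal T$. An estimate is therefore within $\varepsilon$ of $\log Z$ exactly when $V(W)$ lies in an interval $\mathcal I$ that is determined by $\mathcal T$ and has length $4a\varepsilon\le2M\varepsilon$.

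Let $\xi(W)$ be the orthogonal projection of $W-I$ onto $U$, and write $\partial f=\langle\nabla f,\xi\rangle$. On the affine subspace, $\xi$ has divergence $k$, and $\partial\xi=\xi$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E_\pi[\partial f]=\E_\pi[f\,(\partial V-k)].
\end{equation}
There are no boundary terms for the functions used below. The support of $\pi$ is bounded because the trace is fixed, and its density vanishes like $(\det W)^a$ at the boundary, with $a>2$.

Taking $f=1$ gives $\E_\pi[\partial V]=k$. Taking $f=\partial V-k$ then gives
\[
\E_\pi(\partial V-k)^2=k+\E_\pi\nabla^2V[\xi,\xi].
\]
Average over $\mathcal T$, and use $\|\xi\|_F\le\|W-I\|_F$, \eqref{eq:hess} and \eqref{eq:wish}. We obtain $\E(\partial V-k)^2\le Cd^2$.

Finally, take $f=\varphi(V)$, where $\varphi(t)$ is the length of $\mathcal I\cap(-\infty,t]$. Then \eqref{eq:ibp} reads
\[
k\,\pi(V\in\mathcal I)=\E_\pi\big[\{\varphi(V)-\mathbf 1(V\in\mathcal I)\}(\partial V-k)\big].
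\]
Since $0\le\varphi\le2M\varepsilon$ and $k\ge d^2/4$, it follows that
\[
\Pr(|\log\hat Z-\log Z|\le\varepsilon)\le C(M\varepsilon+1)/d .
\]
For $\varepsilon=cd/(m+d)$ with $c$ small and $d\ge d_0$, this is at most $1/2$.

\subsection{Proof of Corollary \ref{cor:opt}}

The upper bound follows from Theorem \ref{thm:main} once $d\ge\exp(\varepsilon^{-C})$. For large $d$, it implies $2m^*\le d^2/5$. Theorem \ref{thm:lower} then gives $\varepsilon\ge cd/(m^*+d)$, which is the lower bound for small $\varepsilon$.

If $m/d\to\infty$, apply Theorem \ref{thm:main} with $b\to\infty$ slowly. Taking the median over a slowly growing number of disjoint batches makes the probability of success tend to one. If $m/d$ stays bounded along a subsequence, Theorem \ref{thm:lower} excludes consistency.

\subsection{Proof of Corollary \ref{cor:tails}}

Let $A$ be the exceptional set, let $P'$ and $Z'$ correspond to $h'$, and put $\eta=m^{-C}$. Since $ZP(A^c)=Z'P'(A^c)$, we have $|\log(Z'/Z)|\le2\eta$. The conditional laws on $A^c$ coincide. The two samples can therefore be coupled so that they are equal and avoid $A$, except with probability $m\eta$.

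By \eqref{eq:Q}, each of the at most $m$ noise points falls in $A$ with probability at most $C^b\eta^c\le m\eta^c$. The estimates for $h$ and $h'$ thus coincide except with probability $2m^2\eta^c$. This is at most $0.1$ when the exponent $C$ is large enough.

\end{document}
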